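\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Ticket-Exchange Proof of Convergence\\ for Distributed Vote Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the voting diffusion model of Touri, Farnoud, Nedi\'c and Milenkovic, finitely many agents meet in pairs and average their scores for some of the candidates. The main theorem on this model states that the scores converge, however the pairs and candidates are selected. We prove it by handing the agents numbered tickets and running time backward. The proof holds on every sample path and needs no matrix products, connectivity argument, compactness, sorting or convexity estimate. We also revisit top-$k$ selective gossip. A five-agent example shows that connectivity alone does not ensure agreement on any candidate, contrary to a further claim of the same authors. Agreement on the whole top-$k$ list does hold almost surely if the pairs that meet infinitely often form a connected graph and the initial scores have a joint density.
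\end{abstract}

\section{Introduction}\label{sec:intro}

A society can aggregate votes without a central count by letting its members compare and average their scores in private conversations. Who talks to whom, and about which candidates, may depend on the scores in a complicated way. It is therefore useful to know what can be said with no assumption on these choices. Touri, Farnoud, Nedi\'c and Milenkovic \cite[Theorem~1]{TFNM} showed that the scores converge almost surely, which settled a question on top-$k$ selective gossip \cite{UR}. Their proof invokes a theorem on random chains of stochastic matrices and their infinite flow graphs \cite{TN}.

We give a direct proof based on one observation: two agents who have just averaged hold the same score, so they can trade weights without changing a weighted sum of the scores. When time runs backward, the trade can always be made so that undoing their meeting raises the sum. Since the sum is bounded, the scores can move only a finite total distance.

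Several other routes to the theorem are known. One can isolate the groups of agents that interact forever and prove consensus in each \cite{Lorenz,Moreau}. One can view each step as an orthogonal projection and use compactness \cite{Prager,AA}; summability of the increments in that setting is proved in \cite{GT}. Weighted sums of the \emph{sorted} scores appear in \cite{Chazelle,HT,BL}, and our weighted sum is a relative of these. The shortest route we know uses the sum of all pairwise distances between scores. Dinitz, Fineman, Gilbert and Newport \cite{DFGN} showed that an averaging step lowers this sum by at least the gap it closes; see also \cite[Lemma~7]{GMPS}. Brossard and Leuridan \cite{BL} prove finite variation for classes of products of stochastic matrices and, as we recall, use the same sum in the doubly stochastic case. Reading an averaging process backward is also a familiar device \cite{AL,Haggstrom}.

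Thus neither convergence nor finite total movement is new. Our contribution is the backward exchange of weights, which we have not seen used for this purpose. It removes the one estimate that the pairwise-distance proof still needs, namely the comparison of the two agents who meet with every other agent. Remark~\ref{rem:compare} sets the two arguments side by side.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:conv} proves the convergence theorem and identifies the limit. Section~\ref{sec:impl} treats gossip and top-$k$ selective gossip, and corrects \cite[Theorem~4]{TFNM}. Section~\ref{sec:concl} concludes.

\textbf{Notation}: We write $[n]=\{1,\ldots,n\}$, and $X_i$ for row $i$ of a matrix $X$. For $v\in\R^n$ and $k\in[n]$, the set $T_k(v)$ consists of the indices $j$ such that $v_j$ is at least the $k$th largest entry of $v$, entries being counted with multiplicity. In particular, $|T_k(v)|\ge k$.

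\section{The Dynamic System}\label{sec:model}

This section fixes the setting of \cite{TFNM}. There are $m\ge2$ agents and $n$ candidates, and $X_{ij}(t)\in\R$ is the score that agent $i$ gives candidate $j$ at time $t=0,1,\ldots$

\subsection{Voting Diffusion Model}

At step $t$, two distinct agents $i_1(t),i_2(t)$ meet and discuss a set $S(t)\subseteq[n]$ of candidates. For $i\in\{i_1(t),i_2(t)\}$ and $j\in S(t)$,
\begin{equation}\label{eq:rule}
X_{ij}(t+1)=\tfrac12\bigl(X_{i_1(t)j}(t)+X_{i_2(t)j}(t)\bigr).
\end{equation}
All other scores stay as they are. The pairs form the \emph{communicating pair process}, and the sets form the \emph{subject process}. These processes and the initial profile $X(0)$ may be random, with any joint law. No independence, adaptedness or integrability is assumed.

Rule \eqref{eq:rule} preserves the mean of each column. We denote this mean by $\bar X_j=\frac1m\sum_iX_{ij}(0)$, and call $\bar X\in\R^n$ the \emph{aggregate profile}.

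\subsection{Two Examples}

\begin{itemize}
\item \emph{Gossip} \cite{Boyd}: here $n=1$ and $S(t)=\{1\}$.
\item \emph{Top-$k$ selective gossip} \cite{UR}: each of the two agents brings up its $k$ favorites, so that
\[
S(t)=T_k\bigl(X_{i_1(t)}(t)\bigr)\cup T_k\bigl(X_{i_2(t)}(t)\bigr).
\]
\end{itemize}
Both were introduced with i.i.d.\ pairs. Following \cite{TFNM}, we allow any pair process.

\section{Convergence Analysis}\label{sec:conv}

We now prove \cite[Theorem~1]{TFNM}, with no exceptional null set.

\begin{theorem}\label{thm:main}
For every initial profile, communicating pair process and subject process, $X(t)$ converges at every sample point.
\end{theorem}

\begin{proof}
Fix a sample point and a candidate $j$, and consider only the scores for $j$. They stay in $[-M,M]$, where $M=\max_i|X_{ij}(0)|$. If step $t$ changes them, it transfers an amount $h(t)>0$ from one agent, the \emph{giver}, to another, and leaves the two with equal scores. Otherwise put $h(t)=0$.

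Fix a time $T$. Hand the agents tickets numbered $1,\ldots,m$, one each and in any order, and keep track of
\[
W=\sum_{i=1}^m(\text{ticket of }i)\cdot(\text{score of }i).
\]
Starting from the scores at time $T$, undo the steps $T-1,\ldots,0$. Before undoing a transfer, let its two agents exchange tickets if necessary, so that the giver holds the larger one. Their scores are equal, so the exchange does not change $W$. Undoing the transfer then moves the amount $h(t)$ to a ticket that is larger by at least $1$, and so raises $W$ by at least $h(t)$. Since $|W|\le m^2M$ throughout,
\[
\sum_{t<T}h(t)\le 2m^2M .
\]
This holds for every $T$, and no score changes by more than $h(t)$ at step $t$. Hence every score has summable increments, and converges.
\end{proof}

The proof of the main theorem is now complete. We write $Y=\lim_{t\to\infty}X(t)$.

\begin{remark}\label{rem:compare}
Let $x(t)$ be column $j$ of $X(t)$, and let $D(x)=\sum_{a<b}|x_a-x_b|$. The argument of \cite{DFGN,GMPS} divides the pairs $\{a,b\}$ according to how many of the two meeting agents they contain. It then applies the triangle inequality for each of the other $m-2$ agents and adds the results. This gives $D(x(t+1))\le D(x(t))-2h(t)$, and hence
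\begin{equation}\label{eq:D}
2\sum_{t<T}h(t)\le D(x(0))-D(x(T)).
\end{equation}
In the ticket proof, a step touches only two terms of a linear expression, and the gain comes from the fact that distinct integers differ by at least $1$. The saving is modest, as that route is already short, but it costs nothing in the bound. Indeed, if agent $a$ holds ticket $\sigma_a$ and score $x_a$, then
\[
2W-(m+1)\sum_a x_a=\sum_{(a,b):\,\sigma_a>\sigma_b}(x_a-x_b)\le D(x),
\]
with equality when the tickets are in the order of the scores. Since $\sum_ax_a$ is conserved, handing out the tickets in that order at time $T$ recovers \eqref{eq:D} exactly.
\end{remark}

\subsection{The Limit of the Dynamics}

For a candidate $j$, let $G^{(j)}$ be the graph on $[m]$ whose edges are the pairs that discuss $j$ with each other infinitely often. The first assertion below is \cite[Theorem~3]{TFNM}.

\begin{theorem}\label{thm:limit}
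Fix a sample point, a candidate $j$ and a connected component $C$ of $G^{(j)}$. Then $Y_{ij}$ is the same for all $i\in C$. This common value equals $\frac1{|C|}\sum_{i\in C}X_{ij}(t)$ for all sufficiently large $t$.
\end{theorem}

\begin{proof}
The endpoints of an edge of $G^{(j)}$ have equal scores for $j$ at infinitely many times, so their limits are equal. From some time on, $j$ is discussed only along edges of $G^{(j)}$, and then $\sum_{i\in C}X_{ij}(t)$ no longer changes.
\end{proof}

\section{Implications}\label{sec:impl}

Theorem~\ref{thm:main} gives convergence in both examples of Section~\ref{sec:model}. It remains to ask when the agents \emph{agree} on a candidate $j$, meaning that column $j$ of $Y$ is constant. In that case its entries equal $\bar X_j$.

\subsection{Gossip Model}

Let $G$ be the graph on $[m]$ whose edges are the pairs that meet infinitely often. For gossip, $G^{(1)}=G$, so by Theorem~\ref{thm:limit} the agents agree whenever $G$ is connected. If the pairs are i.i.d., the edges of $G$ are almost surely the pairs of positive probability, by the Borel--Cantelli lemmas.

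\subsection{Top-$k$ Selective Gossiping}

It is stated in \cite[Theorem~4]{TFNM} that, whenever $G$ is connected, there is a $k'\ge1$ such that the agents agree on every candidate in $T_{k'}(\bar X)$. The argument there concerns the candidates whose aggregate score reaches a certain threshold. However, there may be no such candidate, and the statement fails for general pair processes.

\begin{example}\label{ex}
Take $m=5$, $n=2$ and $k=1$. For $0\le u\le1$, define the profile $Z(u)$ by
\[
Z(u)^{\mathsf T}=\begin{pmatrix}-2u&-2u&4u&-3&-3\\ -3&-3&2u&-u&-u\end{pmatrix}.
\]
Start from $Z(u)$ with $u>0$, and let the pairs $\{2,3\}$, $\{1,2\}$, $\{3,4\}$, $\{4,5\}$ meet in this order.

In each of the first two meetings, both agents strictly prefer candidate~1. The scores of agents $1,2,3$ for that candidate become $(-2u,u,u)$ and then $(-u/2,-u/2,u)$. Agent~3 now prefers candidate~2, since $2u>u$. In each of the last two meetings, both agents strictly prefer candidate~2. The scores of agents $3,4,5$ for that candidate become $(u/2,u/2,-u)$ and then $(u/2,-u/4,-u/4)$. The resulting profile is $Z(u/4)$.

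Now repeat these four meetings forever, starting from $X(0)=Z(1)$. The graph $G$ is a path through all five agents, and $Y=Z(0)$. Neither column of $Y$ is constant, so the agents agree on no candidate.
\end{example}

The obstruction is the tie in row 3 of the limit. Part (a) below is the threshold statement underlying the argument of \cite{TFNM}. Parts (b) and (c) give conditions for agreement on the whole top-$k$ list.

\begin{theorem}\label{thm:topk}
Consider top-$k$ selective gossip with an arbitrary pair process.
\begin{enumerate}
\item[(a)] If $G$ is connected, then all rows of $Y$ have the same $k$th largest entry $\tau$, and the agents agree on every $j$ with $\bar X_j\ge\tau$.
\item[(b)] If $G$ is connected and no row of $Y$ has two equal entries, then $T_k(Y_i)=T_k(\bar X)$ for all $i$, and the agents agree on every candidate in this set.
\item[(c)] If $X(0)$ has a density on $\R^{m\times n}$, then almost surely no row of $Y$ has two equal entries.
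\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\tau_i$ be the $k$th largest entry of $Y_i$. It is the limit of the $k$th largest entry of $X_i(t)$. Let $\{i,\ell\}$ be an edge of $G$. Some set $K$, with $|K|\ge k$, equals $T_k(X_i(t))$ at infinitely many of the times when $i$ and $\ell$ meet. Passing to the limit along these times and using Theorem~\ref{thm:limit}, we get
\begin{equation}\label{eq:K}
Y_{\ell j}=Y_{ij}\ge\tau_i\qquad\text{for all }j\in K.
\end{equation}
Thus $\tau_\ell\ge\tau_i$. By symmetry and connectivity, all the $\tau_i$ have a common value $\tau$.

Suppose that $Y_{ij}>\tau$. Then $j\in T_k(X_i(t))$ for all large $t$, so $Y_{\ell j}=Y_{ij}>\tau$ for every neighbor $\ell$ of $i$ in $G$. By connectivity, column $j$ is constant. Finally, a column with mean at least $\tau$ either has an entry above $\tau$ or has all entries equal to $\tau$. It is constant in both cases.

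(b) Each $T_k(Y_i)$ now has exactly $k$ elements, so \eqref{eq:K} gives $T_k(Y_i)=K=T_k(Y_\ell)$. By connectivity, one set $K$ serves for all agents. The columns in $K$ have all entries at least $\tau$, and the other columns have all entries below $\tau$. Taking means shows that $K=T_k(\bar X)$ and that (a) applies to every $j\in K$.

(c) By \eqref{eq:rule} and Theorem~\ref{thm:limit}, each $Y_{ij}$ is a convex combination of $X_{1j}(0),\ldots,X_{mj}(0)$ with rational coefficients. An equality $Y_{ij}=Y_{ij'}$ with $j\ne j'$ therefore implies
\[
\sum_a r_aX_{aj}(0)=\sum_a r'_aX_{aj'}(0)
\]
for some rational probability vectors $r,r'$. These equations define a fixed countable family of hyperplanes in $\R^{m\times n}$, whose union has Lebesgue measure zero.
\end{proof}

\section{Conclusion}\label{sec:concl}

Convergence of the voting diffusion model follows from three features of its update rule: the scores stay bounded, one agent gains what the other loses, and the two end up equal. Exchanging tickets backward in time turns these features directly into a bound on the total movement. For top-$k$ selective gossip with connected $G$, agreement on the top-$k$ list can fail, but only if some agent's limiting scores contain a tie. Example~\ref{ex} uses a periodic schedule, and we have not determined whether such a failure can have positive probability when the pairs are i.i.d.

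\end{document}
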